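# KEEPING ONE VECTOR PER CYCLE: GCRO AND THE NUMERICAL RANGE RATE OF FULL GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested method GCRO runs cycles of $m$ GMRES steps, keeps only the residual correction of each cycle, and makes later cycles orthogonal to the kept vectors. In experiments it often converges almost like full GMRES. We prove corresponding bounds, in exact arithmetic, for matrices whose numerical range lies in a compact convex set $\Omega$ that excludes the origin. Let $e^{-g}$ be the worst-case convergence factor of full GMRES for $\Omega$, and let $\ell=\log(e+1/g)$. For every $m$, GCRO has reduced the residual by a factor $\varepsilon$ once its completed cycles contain $Cg^{-1}(\ell+\log(1/\varepsilon))$ matrix-vector products. The constant $C$ depends only on the angle under which $\Omega$ is seen from the origin, and not otherwise on its shape. If $\Omega$ is symmetric about the real axis, as the numerical range of a real matrix is, then $C=O(\ell^5)$ whatever the angle. The bounds survive any truncation applied at sufficiently long intervals. Hence, up to logarithms and the same constants, $g^{-1/2}$ stored vectors suffice for the rate of full GMRES.

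**Key words.** GMRES, GCRO, restart, truncation, numerical range, Green function, non-Hermitian linear systems

**AMS subject classifications.** Primary, 65F10; Secondary, 15A60, 30C85

## 1. Introduction.

Consider a nonsingular linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\tag{1.1}$$

with initial residual $r_0$. In $N$ steps, full GMRES [17] and GCR [8] minimize the residual over corrections from the Krylov subspace $K^N(A,r_0)$, and their storage grows with $N$. Restarting limits the storage but can square the number of iterations. De Sturler [5] asked how to obtain the convergence of full GMRES with limited resources. His proposal, GCROT, is a truncated form of his nested method GCRO [4].

We briefly review GCRO($m$). Let $V_0=\mathbb C^n$. Given a subspace $V_k$ and a residual $r_k\in V_k$, let $A_k$ be the compression of $A$ to $V_k$, that is, $A$ followed by the orthogonal projection onto $V_k$. Cycle $k$ makes $m$ GMRES steps with $A_k$ and keeps the correction $d_k$:

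$$r_{k+1}=r_k-d_k,\qquad d_k\in A_kK^m(A_k,r_k),\qquad r_{k+1}\perp A_kK^m(A_k,r_k),\tag{1.2}$$

$$V_{k+1}=V_k\cap d_k^{\perp}.\tag{1.3}$$

The update $A^{-1}d_k$ of the solution is available without further products. So $k$ cycles take $km$ matrix-vector products and about $m+2k$ stored vectors. For $m=1$ the method is GCR. If we replace (1.3) by $V_{k+1}=V_k$, we get restarted GMRES($m$).

Although GCRO discards all but one direction of each cycle, the experiments in [4, 5] often show convergence close to that of full GMRES. A footnote in [5] singles out the correction as a particularly effective vector to keep, on experimental grounds. Our aim is to prove why it is effective.

The standard of comparison is the following known result. Let $W(A)=\{y^*Ay:\|y\|=1\}$ be the numerical range. Let $\Omega$ be a compact convex set with more than one point and $0\notin\Omega$. Let $\Phi$ map the exterior of $\Omega$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$. The Green function is $G=\log|\Phi|$, extended by zero on $\Omega$. We write $g=G(0)$.

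THEOREM 1.1 (Kövari and Pommerenke [13], Beckermann [1]). *The Faber polynomial $\mathcal F_j$ of degree $j\ge1$ for $\Omega$ satisfies*

$$|\mathcal F_j-\Phi^j|\le1\ \text{ outside }\Omega,\qquad|\mathcal F_j|\le2\ \text{ on }\Omega,\tag{1.4}$$

*and $\|\mathcal F_j(A)\|\le2$ if $W(A)\subset\Omega$. Hence $N$ steps of full GMRES multiply the residual norm by at most*

$$2/(e^{Ng}-1).\tag{1.5}$$

The exponent $g$ cannot be improved (see section 5), and it is sensitive to the shape of $\Omega$ [6]. For sets with diameter about $\kappa$ and distance $1$ from the origin, $1/g$ is of order $\sqrt\kappa$ for a positive interval and of order $\kappa$ for a disk. For a sector of half-angle $\theta$ it is of order $\kappa^{\pi/(2\pi-2\theta)}$; see Chen et al. [2].

To our knowledge, the published a priori rates for GCRO with short cycles are those of restarted GMRES, applied one cycle at a time. The analyses in [5, 7] describe the effect of discarding a subspace through angles that arise during the iteration; see also the survey [18]. For general inner-outer methods, the bounds of Golub and Ye [9], Notay [15], and Güttel and Nyman [10, 11] depend on the accuracy of the inner solves. Knyazev and Lashuk [12] show that a variable preconditioner can reduce conjugate gradients to the rate of steepest descent, even with full orthogonalization. A short GCRO cycle on a hard problem is a very inaccurate solve, and its polynomial changes in every cycle.

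We will show that GCRO($m$) nevertheless attains the exponent $g$ per product, for every $m$ and every $\Omega$, up to a factor that depends only on the angle subtended by $\Omega$ at the origin. For sets symmetric about the real axis, the factor is at most polylogarithmic in $1/g$, with no condition on the angle. This covers all real matrices with positive definite symmetric part, the class for which GCR was introduced [8]. Both bounds contain an additive logarithmic term. Both compare GCRO with the worst case of full GMRES for $\Omega$, rather than with full GMRES on the same system.

In section 2 we state the theorems and analyze the outer iteration. In section 3 we analyze one inner cycle, and in section 4 we combine the two. Section 5 treats truncation, sharpness, and a convection-diffusion problem from [5]. Section 6 gives conclusions. Arithmetic is exact throughout.

## 2. Kept corrections and the rate of convergence.

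DEFINITION 2.1. *Let $\Omega\supset W(A)$ be a compact convex subset of the open right half-plane, with more than one point. We consider two cases:*

- **(S)** *$\Omega\subset\{|\arg z|\le\theta\}$, where $\theta<\pi/2$;*
- **(R)** *$\Omega$ is symmetric about the real axis.*

*Let $\mu=\min_\Omega\operatorname{Re}z$, attained at $\lambda_0\in\Omega$, with $\lambda_0=\mu$ in case* (R). *Put*

$$\ell=\log(e+1/g),\qquad\gamma(\xi)=G(\mu-\xi),\qquad\omega(\xi)=g/\gamma(\xi)\quad(\xi\ge\mu),$$

*so that $\gamma(\mu)=g$. Let $H=(A+A^*)/2$ and $\|y\|_H^2=y^*Hy\ge\mu\|y\|^2$. Finally, let*

$$R_k=\|r_k\|^2,\qquad\Delta_k=\|d_k\|^2=R_k-R_{k+1},\qquad\bar\Delta_k=\Delta_k+\Delta_{k+1}.\tag{2.1}$$

Multiplying $A$ by a scalar of modulus one does not change the residuals. So (S) covers every matrix with $0\notin W(A)$, with $2\theta$ the angle subtended by $\Omega$. Since $W(A_k)\subset\Omega$, each $A_k$ is nonsingular, and $d_k\ne0$ unless $r_k=0$.

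THEOREM 2.2. *In case* (S) *there is a constant $C$, depending only on $\theta$, such that for every $m\ge1$ and $0<\varepsilon<1$, GCRO($m$) satisfies $\|r_k\|\le\varepsilon\|r_0\|$ whenever*

$$km\ge C\,g^{-1}\bigl(\ell+\log(1/\varepsilon)\bigr).\tag{2.2}$$

THEOREM 2.3. *In case* (R) *the same conclusion holds whenever*

$$km\ge C\,\ell^5g^{-1}\bigl(\ell+\log(1/\varepsilon)\bigr),\tag{2.3}$$

*where $C$ is an absolute constant. This remains true if each cycle keeps, besides $d_k$, any further vectors from $A_kK^m(A_k,r_k)$.*

We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on $\theta$ in case (S) and is absolute in case (R). In both cases $|\lambda_0|\lesssim\mu$. Only Lemma 4.1, which concerns case (S), uses equality in (1.3). Everywhere else we need only $r_{k+1}\in V_{k+1}\subset V_k\cap d_k^\perp$, which accounts for the last sentence of Theorem 2.3.

For $m=1$ both theorems follow from (1.5). For $mg\ge2$, the bound (1.5) applied to $A_k$ shows that each cycle multiplies the residual norm by at most $e^{-mg/2}$. So we assume from now on that

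$$m\ge2,\qquad mg<2.$$

The plan is as follows. One cycle resolves $\Omega$ down to a scale $t$ at which $\gamma(t)$ is roughly $1/m$. We show that the outer iteration then converges at a rate of about $\omega(t)\approx mg$ per cycle.

**The Green function.** We use two standard facts; see [16] for background. First, with $\varpi$ the equilibrium measure of $\Omega$,

$$G(z)=\int\log|z-w|\,d\varpi(w)-\log\operatorname{cap}\Omega,\qquad\tfrac14\operatorname{diam}\Omega\le\operatorname{cap}\Omega\le\operatorname{diam}\Omega.\tag{2.4}$$

In particular $G$ is subharmonic in $\mathbb C$, and it is continuous. Second, consider a circular sector with vertex $z_0$, radius $\xi$, and opening $\Theta\le2\pi$, whose straight sides lie in $\Omega$. Mapping it onto a half-disk gives, for $z$ in the sector,

$$G(z)\le\tfrac4\pi\,(|z-z_0|/\xi)^{\pi/\Theta}\max_{|w-z_0|=\xi}G(w).\tag{2.5}$$

LEMMA 2.4. *Let $\xi\ge\mu$ and $|z|\le\xi$.*

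(a) *The function $\gamma(\xi)$ is nondecreasing and $\gamma(\xi)/\xi$ is nonincreasing. Hence $\mu/\xi\le\omega(\xi)\le1$.*

(b) *$G(z)\le6\gamma(\xi)$.*

(c) *If $\gamma(\xi)\lesssim1$, then $G(z)\lesssim\gamma(\xi)\sqrt{\operatorname{dist}(z,\Omega)/\xi}$. In particular, $\gamma(\xi')\lesssim\gamma(\xi)\sqrt{\xi'/\xi}$ for $\mu\le\xi'\le\xi$.*

*Proof.* By (2.4), $\gamma$ is nondecreasing. The rest of (a) is Harnack's inequality in the half-plane $\operatorname{Re}z<\mu$, where $G$ is positive and harmonic.

For (b), the point $z'=\mu-2\xi+i\operatorname{Im}z$ is at least as far as $z$ from every point of $\Omega$. By (2.4) and Harnack's inequality, $G(z)\le G(z')\le3\gamma(2\xi)\le6\gamma(\xi)$.

For (c), (2.4) gives $\operatorname{diam}\Omega\ge\xi e^{-\gamma(\xi)}$, so $\xi_1=\min(\xi,\frac12\operatorname{diam}\Omega)\gtrsim\xi$. If $\operatorname{dist}(z,\Omega)\ge\xi_1$, use (b). Otherwise let $z_0\in\Omega$ be nearest to $z$. By convexity, $\Omega$ contains a segment of length $\xi_1$ starting at $z_0$. Apply (2.5) with $\Theta=2\pi$, and bound the maximum by $6\gamma(3\xi)\le18\gamma(\xi)$. The last statement is the case $z=\mu-\xi'$. $\square$

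**The outer iteration.** The residuals of GCR satisfy $r_l^*Ar_j=0$ for $l>j$. The next lemma shows that it is enough to have this relation for vectors near the residuals. Obtaining acceleration from orthogonality relations and weighted sums goes back to Nemirovski's work in convex optimization; see the account in [14]. Here we use complex weights, which lets the argument see the whole shape of $\Omega$.

LEMMA 2.5. *Let $\tau\ge\mu$ with $\gamma(\tau)\lesssim1$, and let $\Lambda\ge1$. Let $k_0<\dots<k_K$ be cycles, and put $L_K=1$ in case* (S) *and $L_K=\log(K+2)$ in case* (R). *Suppose that vectors $v_0,\dots,v_K$ satisfy*

$$v_l^*Av_j=0\quad\text{for }l>j,\tag{2.6}$$

$$\|v_j-r_{k_j}\|^2\le\Lambda\bar\Delta_{k_j},\qquad L_K\,|v_j^*Av_j|\le\Lambda\tau\bar\Delta_{k_j}.\tag{2.7}$$

*Then, with $\delta=c\,\omega(\tau)/\Lambda$ and a constant $1\lesssim c\le\frac12$,*

$$R_{k_K}\le\delta^{-1}e^{-2\delta K}R_{k_0}.\tag{2.8}$$

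*Proof.* Multiplying $\tau$ by a constant changes $\omega=\omega(\tau)$ by at most that constant, so we may assume $\tau\ge2\mu+|\lambda_0|$. Put $\rho=1-\delta$. Write $\hat r_j=r_{k_j}$ for $j\le K$, and $\hat r_j=0$ for $j>K$. The differences $\hat r_j-\hat r_{j+1}$ are mutually orthogonal. Let

$$\Gamma=\sum_{j=0}^K\rho^{-2j}\|\hat r_j-\hat r_{j+1}\|^2.$$

Since $\bar\Delta_{k_j}\le\|\hat r_j-\hat r_{j+2}\|^2$, we have $\sum_j\rho^{-2j}\bar\Delta_{k_j}\le2\Gamma$. Suppose that (2.8) fails. Then $\Gamma\ge\rho^{-2K}R_{k_K}>R_{k_0}/\delta$.

For $|\zeta|=1$ define

$$Y(\zeta)=\sum_{j=0}^K(\zeta/\rho)^jv_j,\qquad y(\zeta)=\Gamma^{-1/2}(1-\rho/\zeta)\,Y(\zeta).$$

By (2.6), $Y^*AY$ agrees on the circle with a polynomial $M(\zeta)$ of degree at most $K$, and $M(0)=\sum_j\rho^{-2j}v_j^*Av_j$. Therefore $y^*Ay$ agrees on the circle with

$$Z(\zeta)=\Gamma^{-1}(1-\rho/\zeta)(1-\rho\zeta)M(\zeta).$$

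This function is analytic for $\zeta\neq0$ and vanishes at $\zeta=\rho$. Let $\langle f\rangle$ denote the mean of $f$ over the unit circle, and let $\langle f\rangle_\rho=\langle(1-\rho^2)|\zeta-\rho|^{-2}f\rangle$ be its Poisson mean at $\rho$.

We first show that $y$ is nearly a unit vector. Summation by parts gives

$$(1-\rho/\zeta)\sum_{j=0}^K(\zeta/\rho)^j\hat r_j=\sum_{j=0}^K(\zeta/\rho)^j(\hat r_j-\hat r_{j+1})-(\rho/\zeta)\hat r_0,$$

and the sum on the right has norm $\Gamma^{1/2}$. So $\psi=\bigl|\,\|y\|-1\bigr|$ satisfies

$$\psi\le\sqrt\delta+\Gamma^{-1/2}|\zeta-\rho|\,\Bigl\|\sum_j(\zeta/\rho)^j(v_j-\hat r_j)\Bigr\|.$$

By Parseval's identity and (2.7),

$$\langle\psi^2\rangle_\rho\lesssim\Lambda\delta.\tag{2.9}$$

Next we bound $Z$. On the circle $\operatorname{Re}M\ge0$, and its mean is $\operatorname{Re}M(0)$. In case (S) we have $|M|\lesssim\operatorname{Re}M$ there. In case (R), $M-i\operatorname{Im}M(0)$ is the convolution of $\operatorname{Re}M$ with $1+2\sum_{j=1}^K\zeta^j$, a kernel of mean modulus $O(\log(K+2))$. In both cases $\langle|M|\rangle\lesssim L_K|M(0)|\le2\Lambda\tau\Gamma$. With Cauchy's formula for the second estimate, this gives

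$$\langle|Z|\rangle_\rho\lesssim\Lambda\delta\tau,\qquad|Z(\zeta)|\lesssim\Lambda\tau\quad\text{for }|\zeta|=\tfrac12.\tag{2.10}$$

Now put $z=(Z+\lambda_0)/2$ and $U(\zeta)=G(z(\zeta))$. The function $U$ is nonnegative and subharmonic on the annulus $\frac12\le|\zeta|\le1$. On the inner circle, $U\lesssim\Lambda\gamma(\tau)$ by Lemma 2.4(a),(b). Harnack's inequality gives $U(\rho)=G(\lambda_0/2)\gtrsim g$. We majorize $U$ by its Poisson integral plus a multiple of $\log(1/|\zeta|)$, and obtain

$$g\lesssim\langle U\rangle_\rho+\Lambda\delta\,\gamma(\tau).\tag{2.11}$$

It remains to bound $U$ on the unit circle. Let $\xi=|z|+\mu$, so that $\xi\le(|Z|+\tau)/2$ and $\xi\lesssim|Z|+\mu$. There are three possibilities.

1. If $\xi\ge\tau$, then $\xi\le|Z|$, and $U\le6\gamma(\xi)\le6\gamma(\tau)|Z|/\tau$.
2. If $\xi<\tau$ and $\|y\|^2>2$, then $U\le6\gamma(\tau)\lesssim\gamma(\tau)\psi^2$.
3. If $\xi<\tau$ and $\|y\|^2\le2$, write $Z=\|y\|^2\lambda$ with $\lambda\in\Omega$. Then
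$$z=\Bigl[\tfrac12\|y\|^2\lambda+\bigl(1-\tfrac12\|y\|^2\bigr)\lambda_0\Bigr]+\tfrac12(\|y\|^2-1)\lambda_0.$$
The bracket lies in $\Omega$, so $\operatorname{dist}(z,\Omega)\lesssim\mu\psi$. By Lemma 2.4(a),(c), $\gamma(\xi)^2\lesssim(g\xi/\mu)\,\gamma(\tau)\sqrt{\xi/\tau}$. Therefore
$$U\lesssim\gamma(\xi)\sqrt{\mu\psi/\xi}\lesssim\sqrt{g\gamma(\tau)}\,(\xi/\tau)^{1/4}\psi^{1/2}.$$

Insert these bounds in (2.11) and divide by $\gamma(\tau)$. By Hölder's inequality, (2.9), (2.10), and $\mu/\tau\le\omega$,

$$\omega\lesssim\Lambda\delta+\omega^{1/2}(\Lambda\delta+\omega)^{1/4}(\Lambda\delta)^{1/4}\lesssim c^{1/4}\omega.$$

The implied constants do not depend on $c$, so this is false for small $c$. $\square$

## 3. The inner iteration.

We now fix one cycle and write $T=A_k$, $r=r_k$, $r'=r_{k+1}$, $d=d_k$, and likewise $R,R',\Delta,\bar\Delta$. Let $\mathcal C=TK^m(T,r)$, and let $p$ be the residual polynomial, $r'=p(T)r$.

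The first lemma provides the vectors for Lemma 2.5. They are the inner solutions, suitably scaled. The determinant formula in it is the familiar description of $p$ by harmonic Ritz values.

LEMMA 3.1. *Suppose $r'\ne0$. There are a vector $a\in\mathcal C$ with $a^*Tr=1$ and a linear map $B$ on $\mathcal C$ such that*

$$T^{-1}c=Bc+(a^*c)\,r'\qquad(c\in\mathcal C).\tag{3.1}$$

*Put $q=a^*d$ and $\beta=\|a\|\sqrt\Delta\ge|q|$. Then $q=\operatorname{tr}B\ne0$, $p(z)=\det(I-zB)$, and*

$$\|T^{-1}c\|_H^2=\operatorname{Re}c^*Bc\le|q|\,\|c\|^2,\qquad\|B\|_F\le4\beta.\tag{3.2}$$

*The vector*

$$v=q^{-1}T^{-1}d=r'+q^{-1}Bd\tag{3.3}$$

*lies in $V_k$, and*

$$Av\perp V_{k+1},\qquad v^*Av=q^{-1}(v-r')^*d.\tag{3.4}$$

*In particular, the vectors $v$ of different cycles satisfy* (2.6).

*Proof.* Since $T$ is nonsingular and $r'\neq0$, the vectors $r,Tr,\dots,T^mr$ are independent. So each $c\in\mathcal C$ equals $Tf(T)r$ for a unique polynomial $f$ of degree less than $m$. Define $a^*c=f(0)$ and $Jc=(f(T)-f(0))r\in\mathcal C$. The map $J$ lowers the degree, so it is nilpotent. Since $r=r'+d$, (3.1) holds with $B=J+da^*$, and $\operatorname{tr}B=q$.

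If $d=Tf(T)r$, then $a^*J^id$ is the $i$th coefficient of $f$. Hence

$$\det(I-zB)=1-za^*(I-zJ)^{-1}d=1-zf(z)=p(z).$$

Since $r'\perp\mathcal C$, for $c_1,c_2\in\mathcal C$ we have

$$c_1^*Bc_2=(Ay_1)^*y_2,\qquad y_i=T^{-1}c_i.\tag{3.5}$$

So the Hermitian part $\operatorname{Re}B$ is positive definite, with trace $\operatorname{Re}q$. This gives $q\neq0$ and the first part of (3.2). It also gives $\|\operatorname{Re}J\|_F\le|q|+\beta\le2\beta$. As $\operatorname{tr}J^2=0$, we have $\|J\|_F=\sqrt2\,\|\operatorname{Re}J\|_F$, and so $\|B\|_F\le(2\sqrt2+1)\beta$. Finally, (3.4) follows from $Tv=d/q$. $\square$

**The scale resolved by one cycle.** For $t\ge\mu$ let $F=T(T+t)^{-1}$, and define $[y]^2=\operatorname{Re}y^*Fy$ for $y\in V_k$. If $w=y-Fy$, then $Fy=Tw/t$, so

$$[y]^2=\|y-w\|^2+\|w\|_H^2/t.\tag{3.6}$$

Thus $[\cdot]$ is a norm. From (3.6) and its analogue for $T^*$ we get

$$\max(\|Fy\|,\|F^*y\|)\le[y]\le\|y\|,\qquad[y]^2\ge\frac{\mu}{2t}\|y\|^2.\tag{3.7}$$

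LEMMA 3.2. *Let $j$ be an integer with $1\le j\le m/2$, and let $0<\eta\le\frac13$. Define $t$ by $jG(-t)=\log(20/\eta)$. Then $t\ge\mu$, $\gamma(t)\le j^{-1}\log(20/\eta)$, and every cycle satisfies*

$$|r'^*Fr|\le\eta\,[r']\,[r],\qquad[r]\le2\sqrt\Delta.\tag{3.8}$$

*Proof.* Since $jg<1$, we have $\gamma(t+\mu)=G(-t)>4\gamma(\mu)$. The first two claims follow from Lemma 2.4(a).

Let $E=\mathcal F_j/\mathcal F_j(-t)$. By (1.4), $|E|\le\eta/9$ on $\Omega$, $|E(0)|\le\frac12$, and the zeros $z_i$ of $E$ lie in $\Omega$. The numbers $t/(z_i+t)$ have positive real parts, and

$$\tfrac14\ge|E(0)|^2=\prod_i\Bigl|1-\frac t{z_i+t}\Bigr|^2\ge1-2\sum_i\operatorname{Re}\frac t{z_i+t}\ge1-2t|E'(-t)|.$$

So $t|E'(-t)|\ge\frac38$. The polynomial $h=E(1-E)/(tE'(-t))$ has degree at most $m$. It satisfies $h(-t)=0$, $h'(-t)=-1/t$, and $|h|\le\eta/3$ on $\Omega$. The theorem of Crouzeix and Palencia [3], $\|h(T)\|\le(1+\sqrt2)\max_{W(T)}|h|$, gives $\|h(T)\|\le\eta$.

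Let $\phi(z)=z/(z+t)$. Then $\phi h$ is a polynomial with value $1$ at $-t$. Hence $\phi-\phi^2h$ is a polynomial of degree at most $m$ that vanishes at $0$. By (1.2),

$$r'^*Fr=(F^*r')^*h(T)Fr,$$

and the first part of (3.8) follows from (3.7). Consequently,

$$[r]^2=\operatorname{Re}(d^*Fr+r'^*Fr)\le\bigl(\sqrt\Delta+\eta[r']\bigr)[r].$$

Together with $[r']\le[r]+\sqrt\Delta$, this gives the second part. $\square$

## 4. Proofs of the convergence bounds.

We must show that enough cycles satisfy (2.7) with $\tau$ comparable to $t$. A single cycle may fail to do so, because $q$ may be small. We therefore compare consecutive cycles.

**Sets in a sector.** Assume (S), and let $\sigma=\sec\theta$. Then $A=H^{1/2}(I+iX)H^{1/2}$ with $X$ Hermitian and $\|X\|\le\tan\theta$, so

$$|y_1^*Ay_2|\le\sigma\|y_1\|_H\|y_2\|_H.\tag{4.1}$$

By (3.5) and (3.2), $\|B\|\le\sigma|q|$. Hence every cycle with $r'\ne0$ satisfies

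$$\|v-r'\|\le\sigma\sqrt\Delta,\qquad|q|\,\|v\|_H^2\le\Delta.\tag{4.2}$$

Moreover, in (3.6) we have $t[y]^2=\operatorname{Re}y^*Aw\le\sigma\|y\|_H\sqrt t\,[y]$, so

$$[y]\le\sigma\|y\|_H/\sqrt t.\tag{4.3}$$

Take $j=\lfloor m/2\rfloor$ and $\eta=1/(96\sigma^2)$ in Lemma 3.2. Then $\gamma(t)\lesssim1$ and $\omega(t)\gtrsim mg$. Let $u_k=[r_k]^2$, where the norm is that of cycle $k$. By (3.7) and (3.8),

$$\mu R_k/(2t)\le u_k\le\min(R_k,4\Delta_k).\tag{4.4}$$

LEMMA 4.1. *Every cycle $k$ with $r_{k+1}\ne0$ satisfies*

$$\|v\|_H^2\le4\sigma\eta^{-1}t\,u_k\qquad\text{or}\qquad u_{k+1}\le u_k/4.$$

*Proof.* Write $u=u_k$. Suppose first that $\Delta\ge4u$, and let $w=r-Fr$. Since $w^*d=\Delta-(Fr)^*d$ and $d=qTv$,

$$\Delta/2\le|w^*d|\le\sigma|q|\,\|v\|_H\sqrt{tu}\le\sigma\Delta\sqrt{tu}/\|v\|_H.$$

So $\|v\|_H^2\le4\sigma^2tu$, and the first alternative holds.

Now suppose that $\Delta<4u$ and that the first alternative fails. Then $\|v\|_H^2>\sigma t\Delta/\eta$, and (4.2) gives $t|q|<\eta/\sigma$. From $Fd=d-tqFv$ we obtain

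$$r'^*Fr=(1-tq)\,r'^*Fr'-tq\,r'^*F(v-r').$$

By (3.8) and (4.2), $\frac12[r']\le\eta\sqrt u+\eta\sqrt\Delta$. Hence

$$[r']\le6\eta\sqrt u\le12\eta\sqrt\Delta.$$

So $r'$ is small in the norm of cycle $k$. We transfer this to cycle $k+1$. Let $w'=r'-Fr'$ and $\chi=d^*w'/d^*v$. By (4.1) and (3.6),

$$|\chi|=\frac{|w'^*Av|}{|v^*Av|}\le\frac{\sigma\sqrt t\,[r']}{\|v\|_H}\le\frac{\sigma[r']}{\sqrt\Delta}\le\frac12.$$

The vector $w''=(w'-\chi v)/(1-\chi)$ is orthogonal to $d$, so it lies in $V_{k+1}$. By (3.6), (4.2), and the bounds on $\chi$,

$$\|r'-w''\|\le2(1+\sigma^2)[r'],\qquad\|w''\|_H\le2(1+\sigma)\sqrt t\,[r'].$$

Applying (3.7) and (4.3) in cycle $k+1$, we find

$$\sqrt{u_{k+1}}\le\|r'-w''\|+\sigma\|w''\|_H/\sqrt t\le8\sigma^2[r']\le\tfrac12\sqrt u.\qquad\square$$

*Proof of Theorem* 2.2. Suppose that $\|r_k\|>\varepsilon\|r_0\|$. Put $\omega=\omega(t)$ and $\mathcal L=\ell+\log(1/\varepsilon)$. Let $\mathcal G$ be the set of cycles $i<k$ that satisfy the first alternative of Lemma 4.1. For $i\in\mathcal G$ let $\kappa_i=\max(1,u_{i+1}/u_i)$. By (4.4), $\kappa_i\le2t/\mu$. By (4.1), (4.2), and (4.4), the vector $v$ of cycle $i$ satisfies

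$$\|v-r_i\|^2\lesssim\bar\Delta_i,\qquad|v^*Av|\lesssim tu_i\le4t\bar\Delta_i/\kappa_i.$$

For $l\ge0$ let $\mathcal G_l=\{i\in\mathcal G:\kappa_i\ge4^l\}$. If this set is nonempty, then $\tau_l=2t/4^l\ge\mu$, and Lemma 2.5 applies to it with $\tau=\tau_l$ and $\Lambda\lesssim1$. By Lemma 2.4, $\omega(\tau_l)\gtrsim2^l\omega\gtrsim g$. The ratio of squared residual norms in (2.8) exceeds $\varepsilon^2$, so $|\mathcal G_l|\lesssim2^{-l}\mathcal L/\omega$. Summing over $l$ gives

$$\sum_{i\in\mathcal G}(1+\log_4\kappa_i)\lesssim\mathcal L/\omega.$$

Every cycle outside $\mathcal G$ divides $u_i$ by at least $4$. By (4.4),

$$k-|\mathcal G|\le\sum_{i\in\mathcal G}\log_4\kappa_i+\log_4\frac{2t}{\mu\varepsilon^2}.$$

Lemma 2.4(c) gives $t/\mu\lesssim g^{-2}$, so the last term is $\lesssim\mathcal L$. Thus $k\lesssim\mathcal L/\omega\lesssim\mathcal L/(mg)$. $\square$

**Symmetric sets.** Assume (R). The constant in (4.1) may now be as large as a power of $1/g$. We will use a shifted form of (4.1) instead, and apply it only to vectors for which the shift costs little.

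We first choose the scale. Let $t_1$ be given by Lemma 3.2 with $j=1$ and $\eta=\frac13$, and let $L=\max_\Omega|z|$. Since $g<1$, (2.4) gives $\mu\le e\operatorname{diam}\Omega$, so $L\le4\operatorname{diam}\Omega$. It also gives $60\le4(t_1+L)/\operatorname{diam}\Omega$, so $t_1\ge2L\ge\|A\|$. Lemma 2.4(c) gives $t_1\lesssim\mu/g^2$. Hence, for an absolute constant $C_1$,

$$\|A\|\le t_1\le\mu e^{C_1\ell}.\tag{4.5}$$

Let $\eta_1=e^{-3C_1\ell}/200$. We call the cycles *long* if $\lfloor m/2\rfloor\ge\log(20/\eta_1)$. In that case we use Lemma 3.2 with $j=\lfloor m/2\rfloor$ and $\eta=\eta_1$. Otherwise the cycles are *short*, $m\lesssim\ell$, and we take $t=t_1$. In both cases, with $\omega=\omega(t)$,

$$t\le t_1,\qquad\gamma(t)\le\log60,\qquad\omega\gtrsim\max(g,\,mg/\ell).\tag{4.6}$$

LEMMA 4.2. *Let $s\ge0$ be the least number such that $|\operatorname{Im}z|\le\ell(\operatorname{Re}z+s)$ on $\Omega$. Then $\omega\lesssim\mu/t$, or*

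$$\ell st\lesssim\mu^2/\omega^2.\tag{4.7}$$

*Proof.* We may assume $s>0$. Then $\Omega$ contains points $z_1$ and $\bar z_1$ with $\operatorname{Im}z_1=\ell(\operatorname{Re}z_1+s)\ge\max(\mu,\ell s)$, and it contains the segments joining them to $\mu$. Let $\xi=\min(\operatorname{Im}z_1,t)$. The two segments bound a circular sector with vertex $\mu$, radius $\xi$, and opening at most $\pi+2/\ell$, which contains the origin. By (2.5), (4.5), and Lemma 2.4,

$$g\lesssim\gamma(\xi)(\mu/\xi)^{1-1/\ell}\lesssim\gamma(\xi)\,\mu/\xi\lesssim\gamma(t)\,\mu/\sqrt{\xi t}.$$

If $\xi=t$, this is the first alternative. Otherwise $\xi\ge\ell s$, and (4.7) follows. $\square$

By (3.7) and (3.8), every cycle has $\Delta\ge\mu R/(8t)$. So if $\omega\lesssim\mu/t$, Theorem 2.3 follows from (4.6). We therefore assume (4.7). Put $\|y\|_s^2=\|y\|_H^2+s\|y\|^2$. Applying (4.1) to $A+sI$ gives

$$|y_1^*Ay_2|\le3\ell\,\|y_1\|_s\|y_2\|_s.\tag{4.8}$$

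Call a cycle *slow* if $\Delta\le c_0\omega R$, where $c_0\le\frac12$ is an absolute constant fixed below. For a slow cycle let

$$\alpha=\|a\|,\qquad w=\alpha^{-2}T^{-1}a=r'+\alpha^{-2}Ba,\qquad\nu=|q|/\alpha^2.$$

By (3.2) and $1=a^*Tr\le\alpha\|A\|\sqrt R$,

$$\|w-r'\|\le4\sqrt\Delta,\qquad\tfrac12\mu R\le\|w\|_H^2\le\nu\le\sqrt\Delta/\alpha\le\|A\|R.\tag{4.9}$$

Since $\sqrt\Delta/\alpha=\Delta/\beta$, this also shows that

$$\beta\le2\Delta/(\mu R).\tag{4.10}$$

Call cycle $k$ *regular* if cycles $k$ and $k+1$ are slow and $\nu_{k+1}\le2\nu_k$.

LEMMA 4.3. *If $c_0$ is small enough, every regular cycle satisfies*

$$\|v-r\|^2\lesssim\ell^2\bar\Delta,\qquad|v^*Av|\lesssim\ell^2t\bar\Delta.$$

*Proof.* Let $Q=|q|+s\beta^2$, and let $P=I-aa^*/\alpha^2$ on $\mathcal C$. We bound $Bd$ in terms of $Q$, then bound $Q$ from below, and finally show that $Q\le2|q|$. The implied constants do not depend on $c_0$.

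For $c\perp a$ we have $T^{-1}c=Bc$, so $\|Bc\|_s^2=\operatorname{Re}c^*Bc+s\|Bc\|^2$. The sum of this quantity over any orthonormal system in $a^\perp$ is at most $|q|+s\|B\|_F^2\le16Q$. Apply (3.5), (4.8), and the Cauchy–Schwarz inequality to the singular vectors of $PBP$. We find that its trace norm satisfies

$$\|PBP\|_1\lesssim\ell Q.\tag{4.11}$$

Let $y=BPd=T^{-1}Pd$. Then

$$Bd=y+q(w-r'),\qquad\|y\|_s\lesssim\sqrt{Q\Delta},\qquad\|Py\|\lesssim\ell Q\sqrt\Delta.$$

To bound the component of $y$ along $a$, we use the vector $w_+$ of the next cycle. Since $Tw=a/\alpha^2$ and $Ty=Pd$,

$$\alpha^{-2}a^*y=2w^*Hy-(w-w_+)^*Ay-w_+^*Pd.$$

By (4.9), $\|w_+-r'\|\le5\sqrt{\Delta_{k+1}}$. With regularity, this gives $\|w-w_+\|_s\lesssim\sqrt\nu+\sqrt{s\bar\Delta}$. Since $w_+\perp d$ and $r'\perp a$, we have $w_+^*Pd=-q\alpha^{-2}(w_+-r')^*a$. Using (4.8), $\alpha\sqrt\nu\le\sqrt Q$, and $\alpha\sqrt{s\Delta}\le\sqrt Q$, we get

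$$\frac{|a^*y|}\alpha\lesssim\ell\alpha\Bigl(\sqrt\nu+\sqrt{s\bar\Delta}\Bigr)\sqrt{Q\Delta}+|q|\sqrt{\bar\Delta}\lesssim\ell Q\sqrt{\bar\Delta}.$$

Therefore

$$\|Bd\|\lesssim\ell Q\sqrt{\bar\Delta}.\tag{4.12}$$

Next we claim that

$$\ell tQ\gtrsim\sqrt{\Delta/\bar\Delta}.\tag{4.13}$$

For short cycles $\|T\|\le t$, so $\|Tr'\|\le2t\|Fr'\|\le2t[r']\le6t\sqrt\Delta$. The claim then follows from $d=qTr'+TBd$ and (4.12).

For long cycles, note that $z(p(z)-p(-t))/(z+t)$ is a polynomial of degree at most $m$ that vanishes at $0$. Hence $r'^*Fr'=p(-t)\,r'^*Fr$, and by (3.7) and (3.8),

$$|p(-t)|\ge\frac{[r']}{\eta[r]}\ge\frac{\sqrt{\mu/t}}{2\eta}\ge100\,(t/\mu)^2.$$

On the other hand, $B-PBP$ has rank at most two, and $\|B\|\le4\beta\le4/\mu$ by (4.10). Bounding the determinant by the singular values of $B$ gives

$$|p(-t)|=|\det(I+tB)|\le(5t/\mu)^2\exp\bigl(t\|PBP\|_1\bigr).$$

So $t\|PBP\|_1\ge\log4$, and (4.13) follows from (4.11).

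Finally, $\bar\Delta\le2c_0\omega R$, so (4.10) gives $\beta\le4c_0\omega\Delta/(\mu\bar\Delta)$. By (4.7),

$$\ell t\,s\beta^2\lesssim c_0^2(\Delta/\bar\Delta)^2.$$

Comparing with (4.13), we can fix $c_0$ so that $s\beta^2\le Q/2$, that is, $Q\le2|q|$. Then (3.3) and (4.12) give $\|v-r'\|\lesssim\ell\sqrt{\bar\Delta}$, which proves the first estimate. By (4.13), $\sqrt\Delta/|q|\lesssim\ell t\sqrt{\bar\Delta}$, and the second estimate follows from (3.4). $\square$

*Proof of Theorem* 2.3. Suppose that $\|r_k\|>\varepsilon\|r_0\|$, and put $\mathcal L=\ell+\log(1/\varepsilon)$. A cycle that is not slow multiplies $R$ by less than $1-c_0\omega$. So there are $O(\mathcal L/\omega)$ such cycles before cycle $k$.

Let $K=\lceil C_2\ell^4/\omega\rceil$, where $C_2\ge e$. By (4.6), $\log(K+2)\lesssim\ell\log C_2$. By Lemma 4.3, Lemma 2.5 applies to any $K+1$ regular cycles, with $\tau=t$ and $\Lambda\lesssim\ell^3\log C_2$. In (2.8) we then have $\delta K\gtrsim C_2\ell/\log C_2$ and $\log(1/\delta)\lesssim\ell\log C_2$. For a large absolute $C_2$, the value of $R$ therefore decreases by a factor of at least $e^\ell$ across these cycles. So there are $O(K(1+\mathcal L/\ell))=O(\ell^3\mathcal L/\omega)$ regular cycles before cycle $k$.

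Along a run of consecutive slow cycles, none of them regular, $\nu_i/R_i$ more than doubles at each step. By (4.9) and (4.5), such a run has length $O(\ell)$. Hence $k\lesssim\ell^4\mathcal L/\omega$, and (4.6) gives $km\lesssim\ell^5\mathcal L/g$. $\square$

## 5. Truncation, sharpness, and a model problem.

**Truncation.** Suppose that we start with a kept space to which the residual is orthogonal. The iteration is then GCRO for the compression of $A$ to the orthogonal complement of that space. So the theorems need only the numerical range of this compression to lie in $\Omega$, which is automatic if $W(A)\subset\Omega$. Taking $\varepsilon=e^{-\ell}$ gives the following.

COROLLARY 5.1. *Let $g\le1$. Put $N_0=2C\ell/g$ in case* (S) *and $N_0=2C\ell^6/g$ in case* (R), *where $C\ge1$ is the constant of the corresponding theorem. Run GCRO($m$), and after every $k$ cycles replace the kept space by any subspace of it. If $km\ge N_0$, each period of $k$ cycles multiplies the residual norm by at most $e^{-\ell}$.*

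*In particular, let $m=k=\lceil\sqrt{N_0}\rceil$, and let each truncation leave dimension at most $k$. Then the method stores $O(\sqrt{N_0})$ vectors and reaches the tolerance $\varepsilon$ within a constant multiple of the number of products in* (2.2) *or* (2.3).

The rule that selects the subspace is arbitrary. It may be the singular value criterion of [5].

**Sharpness.** Two standard examples put these bounds in context. Let $\varpi_0$ be the harmonic measure at $0$ of the exterior of $\Omega$. If $p$ has degree at most $N$ and $p(0)=1$, then $\log|p|-NG$ is subharmonic outside $\Omega$, including at infinity. With Jensen's inequality this gives

$$\int|p|^2\,d\varpi_0\ge e^{-2Ng}.$$

By Carathéodory's theorem, a finitely supported probability measure on $\Omega$ has the same integrals. It defines a normal matrix with $W(A)\subset\Omega$ and an initial residual for which no polynomial of degree $N$ does better than $e^{-Ng}$. The GCRO residual $r_k$ corresponds to a polynomial of degree at most $km$. Hence (2.2) is optimal up to its constant for $\varepsilon\le e^{-\ell}$.

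For restarted GMRES($m$), let $\Omega$ be a positive interval. Take as eigenvalues the $m+1$ extreme points of its Chebyshev polynomial, with weights that make this polynomial the residual polynomial. A cycle then changes the components of the residual only by signs and the common factor $1/\cosh(mg)$, so all cycles behave alike. Reaching the tolerance $\varepsilon$ takes at least $2\log(1/\varepsilon)/(mg^2)$ products. Restarted GMRES with a fixed cycle length therefore needs $m$ of order $1/g$ to guarantee the rate of full GMRES. Corollary 5.1 obtains that rate with $O(\sqrt{\ell/g})$ vectors.

**A model problem.** Problem 3 in [5] concerns the operator $u_{xx}+u_{yy}+Du_x$ on the unit square, with Dirichlet conditions. Let $A$ be the central difference discretization of its negative, with mesh width $h$ and $0\le D\le2/h$. The spectrum of $H$ lies in $[8,L]$, where now $L=8/h^2$. A central difference is the mean of two one-sided differences, so $|\operatorname{Im}y^*Ay|\le D\|y\|\,\|y\|_H$. We may therefore take

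$$\Omega=\{z:\ 8\le\operatorname{Re}z\le L,\ \ |\operatorname{Im}z|\le D\sqrt{\operatorname{Re}z}\,\},\qquad\tan\theta=D/\sqrt8.$$

This set lies in the ellipse with center $L+4$ and semiaxes $L$ and $L'=D\sqrt{2L}\le L$. Comparing Green functions gives, with an absolute $c>0$,

$$g\ge\log\frac{L+\sqrt{8L+L'^2}}{L+L'}\ge\frac{c\,h}{1+D}.$$

For fixed $D$ and every $m$, GCRO($m$) thus needs at most $m+O(h^{-1}\log(1/(h\varepsilon)))$ products. The use of the actual shape of $\Omega$ is essential here. An estimate through the enclosing sector gives only $h^{-\pi/(\pi-\theta)}$ in place of $h^{-1}$, and that exponent tends to $2$ as $D$ grows. Theorem 2.3 gives $(1+D)/h$ up to logarithms, uniformly for $0\le D\le2/h$.

## 6. Conclusions.

We have shown why the correction of a cycle is such an effective vector to keep when the numerical range excludes the origin. Orthogonality to the corrections makes the inner solutions of different cycles satisfy the same relation as the residuals of GCR. After scaling, sufficiently many of these solutions lie close to the residuals. These two properties force the rate of full GMRES for the given numerical range, for every cycle length. The loss is a constant for a fixed angle, and at most polylogarithmic for real matrices with positive definite symmetric part.

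Several questions remain. We have not optimized the constants, and they do not account for the very small loss seen in [5]. We do not know whether the factor $\ell^5$ can be removed, or whether a bound independent of the angle holds for sets without symmetry. Finally, Corollary 5.1 requires long intervals between truncations. It does not cover truncation after every cycle, which is what the experiments in [5] use.
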